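\documentclass[12pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newtheorem*{theorem}{Theorem}

\title[Non-uniqueness of traveling fronts]{Non-uniqueness of traveling fronts in a mean-field generalized contact process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{Keywords: generalized contact process, integrate and fire neurons, mean field, traveling fronts, non-uniqueness}

\begin{document}

\maketitle

\noindent{\bf Abstract.}
We study the traveling fronts by which the sustaining state of the mean field generalized contact process on $\R$ invades the inert state. Chariker and Lebowitz conjectured that this front is unique when the firing threshold $k$ exceeds one. We show that there is no universal bound on the number of fronts. For every $r$, every sufficiently large $k$, and every coupling $\lambda>1$ sufficiently close to $1$, there is a smooth, even, nonnegative kernel of finite range which has $r$ fronts with different speeds. The kernels are close in $L^1$ to $e^{-|x|}/2$, and the conclusion persists under small perturbations of the kernel. We do not treat small $k$ or the stability of the fronts.

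\section{Introduction}

We consider the macroscopic equations of the generalized contact process, introduced by Chariker and Lebowitz \cite{CL} and derived in \cite{CDLP} from a lattice system with a Kac interaction. Each site carries a voltage, or stage of infection, in $\{0,1,\ldots,k\}$. A site in state $k$ is active. It is reset to $0$ at rate one, and until then it raises the voltage of the inactive sites around it, at a rate given by $\lambda k$ times a kernel $J$. An active site does not respond to input.

For $\lambda>1$ there is a uniform sustaining state, which is linearly stable. For $k>1$ the inert state, with all sites at $0$, is linearly stable as well \cite{CL}. On the basis of numerical solutions it was conjectured in \cite[Section 7]{CL} that for $k>1$ these two states are joined by a unique traveling wave, whose velocity is proportional to the width of $J$. Dilating $J$ dilates any given wave, so the substance of the conjecture is existence and uniqueness. This is the behavior of scalar bistable equations with nonlocal coupling, which obey a comparison principle \cite{EM,BFRW}. We know of no published result which decides uniqueness for the present model.

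Several waves do coexist in other neuronal networks. Two waves were found for theta neurons in \cite{ORE}. Networks of leaky integrate and fire neurons carry waves with different numbers of spikes \cite{OCRE,ADW}, and fast and slow pulses when inhibition is present \cite{GE}. Non-uniqueness is also known for flames \cite{Bonnet}. The model considered here has neither leak nor inhibition, and we require all the fronts to have the same two end states.

We shall show that the uniqueness conjecture is false for large $k$ and $\lambda$ near $1$, and that it cannot be repaired by allowing any fixed number of fronts. The mechanism is as follows. In this range of parameters a site reached by the front fires in a train of well separated spikes. We add to $J$ a weak, narrow bump at about the distance between the first spike and the $n$th. If these two spikes overlap through the bump, each receives input while it is active, and this input is lost. The loss slows the front. It also shortens the distance between the two spikes, by about $2\sqrt n$ times the amount lost. A bump placed a little too close can therefore be missed by one front and hit by another. With $r$ bumps of very different weights we obtain $r$ fronts.

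Two standard devices enter the proof. An exponential kernel turns convolution into a differential equation (see e.g.\ \cite{LT}), and the Lyapunov--Perron integral selects a bounded solution. The limiting equation behind the front is the stationary Fisher equation on a half line, familiar from the logistic free boundary problem of Du and Lin \cite{DL}.

\section{Macroscopic Equations}\label{sec:eq}

Let $J$ be an even probability density on $\R$. The fractions $v_j(x,t)$ of sites in state $j$ satisfy
\begin{align*}
\partial_tv_0&=v_k-\lambda k(J*v_k)v_0,\\
\partial_tv_j&=\lambda k(J*v_k)(v_{j-1}-v_j),\qquad j=1,\ldots,k-1,\\
\partial_tv_k&=-v_k+\lambda k(J*v_k)v_{k-1}.
\end{align*}
We take $\lambda>1$ and put $\eps=(\lambda-1)/\lambda$. The inert state is $\mathbf e=(1,0,\ldots,0)$. The sustaining state $\bar{\mathbf v}$ has $\bar v_j=1/(\lambda k)$ for $j<k$, and $\bar v_k=\eps$.

A \emph{front} of speed $c>0$ is a solution $v_j(x,t)=V_j(ct-x)$, with values in the probability vectors, such that $V(-\infty)=\mathbf e$ and $V(+\infty)=\bar{\mathbf v}$. Thus $z=ct-x$ increases as we go behind the front. Writing $u=V_k$ and $p=\lambda kV_{k-1}$, the equations become
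\begin{align}
cV_0'=u-\lambda kRV_0,\quad cV_j'=\lambda kR(V_{j-1}-V_j)\ \ (0<j<k),\quad cu'=-u+pR, \label{site}
\end{align}
with $R=J*u$. Let $J_0(x)=e^{-|x|}/2$ and $\bar w=(k-1)/(2k)$.

\begin{theorem}
For every $r\ge1$ there are $B$ and $k_0$ such that, for every $k\ge k_0$, there are $X_1,\ldots,X_r>0$ and $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, and let $\psi$ be a smooth even probability density supported in $[-\eps^2,\eps^2]$. Put $\eta_l=B^lk^{-1/2}$, $\theta=2\sum_{l=1}^r\eta_l$, and
\begin{align}
J_*=(1-\theta)J_0+g,\qquad g(x)=\sum_{l=1}^r\eta_l\,[\psi(x-X_l)+\psi(x+X_l)]. \label{kernel}
\end{align}
Then every even probability density $J$ with $\int|J-J_*|e^{|x|/2}dx\le\eps^4$ has $r$ fronts whose speeds satisfy $c_i\ge(1+k^{-1/2})c_{i+1}$ for $1\le i<r$. More precisely,
\begin{align}
c_i=(1+o(1))\,\frac{\eps^{3/2}}{\bar w+\cL_i}\Big(\frac16\int x^2J(x)\,dx\Big)^{1/2},\qquad 50\,\eta_i\le\Gamma\cL_i\le250\,\eta_i, \label{speed}
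\end{align}
where $\Gamma$ is an absolute constant and $o(1)\to0$ as $\eps\to0$ at fixed $r$ and $k$, uniformly in $\psi$ and $J$.
\end{theorem}

The admissible $J$ include smooth kernels of finite range, and they all satisfy $\|J-J_0\|_{L^1}\le7B^rk^{-1/2}$. The $X_l$ do not depend on $\eps$. Hence for any $0<\eps_1<\eps_0$ one such kernel serves for all $\eps\in[\eps_1,\eps_0]$. The theorem is proved in sections \ref{sec:site}--\ref{sec:fronts}.

\section{Response of a Single Site}\label{sec:site}

Let $c>0$, and let $R\ge0$ be any continuous function which is integrable at $-\infty$. Equations (\ref{site}) then have exactly one solution with values in the probability vectors and $V(-\infty)=\mathbf e$. It is the law of a Markov chain run in the variable $z$, and we call it the response to $R$. The accumulated input and the mean number of resets are
\[
Q(z)=\frac1c\int_{-\infty}^zR,\qquad N(z)=\frac1c\int_{-\infty}^zu .
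\]
The chain is in state $k$ during successive intervals $[a_j,b_j)$, which we call spikes. We have $b_j=a_j+cT_j$ and
\begin{align}
Q(a_j)=S_j+\ell_1+\cdots+\ell_{j-1},\qquad \ell_j=Q(b_j)-Q(a_j). \label{spikes}
\end{align}
Here the $T_j$ are independent exponential variables of mean $1$, and $S_j$ is the sum of the first $jk$ terms of an independent sequence of exponential variables of mean $1/(\lambda k)$. The number $\ell_j$ is the input lost during spike $j$. Also $N(z)=\sum_j\PP(b_j\le z)$ and $u(z)=\sum_j\PP(a_j\le z<b_j)$.

\head{The mean voltage.} Let $w=\sum_{j=0}^k(j/k)V_j\in[0,1]$. By (\ref{site}), $cw'=\lambda R(1-u)-u$, so
\begin{align}
Q-N=w-(\lambda-1)Q+\lambda\int_{-\infty}^zu\,dQ . \label{balance}
\end{align}
In particular $N\le\lambda Q$, and the variation of $w$ on $(-\infty,z]$ is at most $2\lambda Q(z)$. The function $W=\sum_jj(k-j)V_j/(2k^2)$ lies in $[0,1/8]$ and satisfies $dW=\lambda[\bar w+(1-\bar w)u-w]\,dQ$. Therefore
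\begin{align}
\int_{-\infty}^zw\,dQ\ge\bar wQ(z)-\tfrac18 . \label{average}
\end{align}

\head{Mixing of the levels.} Put $q=\lambda Q$ and $\tilde V=(V_0+u,V_1,\ldots,V_{k-1})$. Let $A$ generate the cyclic shift of $\{0,\ldots,k-1\}$ at rate $k$, and write $\mathbf e$ also for the first unit vector of $\R^k$. Then $d\tilde V=A(\tilde V-u\mathbf e)\,dq$, which gives
\begin{align}
\tilde V(z)=e^{q(z)A}\mathbf e-\int_{-\infty}^zAe^{(q(z)-q(y))A}\mathbf e\,u(y)\,dq(y). \label{duhamel}
\end{align}
For $k\ge2$ the last component reads
\begin{align}
\frac{p(z)}\lambda=H(q(z))-\int_{-\infty}^zH'(q(z)-q(y))\,u(y)\,dq(y),\qquad H(q)=\sum_{\zeta^k=1}\zeta e^{kq(\zeta-1)}, \label{pformula}
\end{align}
with $H(0)=0$. If $\zeta=e^{2\pi il/k}$ and $|l|\le k/2$, then $|k(\zeta-1)|\le2\pi|l|$ and $\operatorname{Re}k(\zeta-1)\le-8l^2/k$. Summing over $l$ we get, with an absolute constant $C$,
\begin{align}
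|H-1|\le\sqrt{k/q},\qquad |H'|\le Ck/q,\qquad |H-1|+|H'|\le3k^2e^{-8q/k}. \label{Hbounds}
\end{align}

\section{Choice of the Kernel}\label{sec:kernel}

\head{The limiting spike train.} For $J=J_0$ the function $P=J_0*N$ solves $P''=P-N$. If $\lambda=1$, $S_j=j$ and the spikes are instantaneous, then $N=\lfloor P\rfloor$. We therefore define $P_0$ by
\[
P_0''=D_0:=P_0-\lfloor P_0\rfloor,\qquad P_0(z)=e^z\quad\text{for }z\le0 .
\]
It reaches the integer $j$ at a point $x_j$, with slope $\sqrt j$, where
\[
x_1=0,\qquad x_j-x_{j-1}=\operatorname{artanh}(j^{-1/2})=\tfrac12\log\beta_j,\qquad\beta_j=\frac{\sqrt j+1}{\sqrt j-1}.
\]
We have $P_0'^2=\Phi_0(P_0)$, with $\Phi_0(y)=y^2-2\sum_{j\ge1}(y-j)_+$. On $[l,l+1]$ this equals $l+(y-l)^2$.

Fix once and for all an integer $n\ge10^7$ such that $n+1$ is prime. Put $X=x_n$ and
\[
\gamma_j=\int_j^n\Phi_0^{-3/2}dy=\sum_{l=j}^{n-1}\frac1{l\sqrt{l+1}},\qquad \Gamma=\sum_{j=1}^{n-1}\gamma_j=\sum_{l=2}^n\frac1{\sqrt l},\qquad K=10\Gamma+100 .
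\]
Then $\gamma_1<2.7$ and $X\ge\Gamma>6000$.

\head{Only one pair of spikes is at distance $X$.} We claim that
\begin{align}
x_{j'}-x_j=X\quad\text{only if}\quad(j,j')=(1,n). \label{unique}
\end{align}
Suppose that $x_{j'}-x_j=X$ with $j\ge2$, so that $j'>n$. Then $(j,j']$ contains a squarefree integer $\nu>n$. Indeed, if $j\le n$ we take $\nu=n+1$. If $j>n$, then $X\le4(\sqrt{j'}-\sqrt j)$, whence $j'-j\ge3\sqrt{j'}$. The number of integers in $(j,j']$ which are not squarefree is then at most $(j'-j)\sum_{a\ge2}a^{-2}+\sqrt{j'}<j'-j$.

Now $\prod_{j<l\le j'}\beta_l=\prod_{2\le l\le n}\beta_l$. An automorphism $\tau$ of the field $\mathbb Q(\sqrt2,\ldots,\sqrt{j'})$ multiplies $\sqrt l$ by a sign $\tau_l$, and sends $\beta_l$ to $\beta_l^{\tau_l}$. Hence
\[
\sum_{j<l\le j'}\tau_l\log\beta_l=\sum_{2\le l\le n}\tau_l\log\beta_l .
\]
Multiply by $\tau_\nu$ and average over $\tau$. Only the terms for which $l\nu$ is a square survive. There are none on the right, while the left side is at least $\log\beta_\nu>0$. This proves (\ref{unique}).

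\head{Positions of the bumps.} Let
\[
\alpha_j=\frac12\Big[\int(X-|y|)_+D_0(x_j+y)\,dy-D_0(x_j+X)-D_0(x_j-X)\Big].
\]
By (\ref{unique}), $D_0$ is evaluated here at a jump only for $j=1$ and $j=n$. In these cases we use the values $D_0(X)=1$ and $D_0(0)=0$. We set
\begin{align}
&\hat x_1=-\theta\alpha_1,\qquad\hat x_n=X+\theta\Big(\sum_{j<n}\gamma_j\alpha_j-\frac{\alpha_n}{\sqrt n}\Big),\qquad\hat X=\hat x_n-\hat x_1,\nonumber\\
&X_l=\hat X-100\,\eta_l,\qquad l=1,\ldots,r. \label{positions}
\end{align}

\head{The convolution.} Let $\tilde g=J-J_*$, which is even and has integral zero. Define
\[
G(x)=\int_{|x|}^\infty(y-|x|)g(y)\,dy,\qquad\kappa=G-g,
\]
and define $\tilde G$, $\tilde\kappa$ in the same way from $\tilde g$. Then $G''=g-\theta\delta_0$ and $\tilde G''=\tilde g$. So if $u$ is bounded and continuous and $\rho=J_0*u$, then $u=\rho-\rho''$ and
\begin{align}
(1-\theta)J_0*u+g*u+\tilde g*u=\rho+(\kappa+\tilde\kappa)*\rho''. \label{conv}
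\end{align}
The function $\kappa$ vanishes for $|x|\ge X+1$. We have $\|\kappa\|_1+\|G'\|_1\le C\theta$ and $\int|\tilde\kappa|e^{|x|/2}dx\le5\eps^4$.

\head{Order of the parameters.} The letter $C$ denotes absolute constants; these may involve $n$. We first take $B$ larger than every absolute constant with which it is compared below, and so large that $5e^{-B^2/4n}\le B^{-3r}$. Next we take a number $z_1>X+1$, large in terms of $B$ and $r$ as required in (\ref{gain}). We put $z_2=z_1+X+2$ and $z_3=z_2+X+2$, and arrange that none of $z_1,z_2,z_3$ is one of the $x_j$. We then take $k$ large, and finally $\eps$ small in terms of $k$.

Constants in $O(\cdot)$ depend only on $r$, and constants $C_k$ depend on $r$ and $k$. The symbol $o(1)$ refers to $\eps\to0$. We write $a=b\pm e$ for $|a-b|\le e$. Note that $\theta\le3B^rk^{-1/2}$.

\section{The Fixed Point Problem}\label{sec:map}

Fix $i\in\{1,\ldots,r\}$. To construct the $i$th front we let the $i$th bump move. From now on $g$, $G$ and $\kappa$ are formed with $X_i$ replaced by a variable $\xi$, while $\tilde g$ stays fixed. We shall prove at the end that $\xi=X_i$. We use the notation
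\begin{align*}
&z_\eps=\eps^{-1/4},\qquad I_j=[x_j-k^{-1/4},x_j+k^{-1/4}],\\
&\chi(z)=e^z\ \ (z\le0),\qquad\chi(z)=1+z\ \ (z\ge0),\qquad\Omega_0(z)=k^{-10}e^{-|z|}+\eps^2\chi'(z).
\end{align*}
The intervals $I_j$ with $x_j<z_3$ will be called windows. Let $\Omega=1$ on $I_1\cup I_n$, let $\Omega=k\Omega_0$ on the other windows with $x_j<z_1$, and let $\Omega=\Omega_0$ elsewhere. A shift by $y$ changes each of $\chi,\chi',\Omega_0$ by a factor of at most $e^{|y|}$.

\head{The set.} Let $\cK$ consist of all $(c,\xi,s,m^\circ,D^\circ)$, with $m^\circ\in C[z_\eps,\infty)$ and $D^\circ\in C^1(\R)$, such that
\[
\eps^{3/2}\le c\le2\eps^{3/2},\qquad|\xi-\hat X|\le K\eta_i,\qquad0\le s\le50\eta_i,\qquad|m^\circ|\le\eps^{3/2}/100,
\]
and
\begin{enumerate}
\item[(K1)] $|D^\circ|\le2\chi'$ on $(-\infty,z_\eps]$, and $(D^\circ)'\le2\chi$ on $\R$;
\item[(K2)] $|D^\circ-D_0|\le k^{-1/4}$ on $(-\infty,z_3]$ outside the windows;
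\item[(K3)] $|D^\circ(z)-\mathbf 1_{z<\hat x_j}|\le B^{-r}$ if $j\in\{1,n\}$, $z\in I_j$ and $|z-\hat x_j|\ge K\eta_i$;
\item[(K4)] $\eps^{3/2}|(D^\circ)'|\le\Omega$ on $\R$.
\end{enumerate}
This set is convex. It is closed for locally uniform convergence of $m^\circ$, $D^\circ$ and $(D^\circ)'$. To see that it is nonempty, modify $D_0$ inside the windows by smoothing its jumps, with those at $x_1,x_n$ moved to $\hat x_1,\hat x_n$, and make it constant shortly after $z_3$.

\head{The map.} Given a point of $\cK$, put $\omega^\circ=c(D^\circ)'$, so that $|\omega^\circ|\le2\Omega$. We define $V$ and $P$ together, writing $\rho=cP'$. The function $V$ is the response to
\begin{align}
R=\big(\rho+(\kappa+\tilde\kappa)*\omega^\circ\big)_+ . \label{input}
\end{align}
The function $P\in C^1(\R)$ is determined by
\begin{align}
&P(z)=e^z-\int_{-\infty}^z\sinh(z-y)N(y)\,dy,&& z\le z_\eps, \label{inner}\\
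&\rho'=\Psi(\rho)+m^\circ,\qquad\Psi(\rho)=(\eps-\rho)\sqrt{\lambda(\eps+2\rho)/3},&& z\ge z_\eps. \label{outer}
\end{align}
Note that $P''=P-N$ for $z<z_\eps$, and that $\Psi\Psi'=-\lambda\rho(\eps-\rho)$.

This is an initial value problem starting at $-\infty$. To start it, consider on $(-\infty,-T]$ the continuous functions $0\le u\le e^{2z}$, with the norm $\sup e^{-2z}|u|$. Such a $u$ determines $N$, $P$ and $R$, and hence a new $u$. In this paragraph only, let $C'$ depend on all the parameters. We have $R\le C'e^{z/2}$, so the new $u$ is at most $C'e^{kz/2}$. A change of norm $h$ in $u$ changes $R$ by at most $C'he^{2z}$, and the new $u$ by at most $C'he^{5z/2}$. Thus we have a contraction for large $T$. From $-T$ to $z_\eps$ we solve an ordinary differential equation, which does not blow up because $V$ is bounded. We shall see in section \ref{sec:wake} that (\ref{outer}) can then be solved on $[z_\eps,\infty)$.

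Define
\begin{align}
&D=P-N,\qquad\omega=cD'=\rho-u,\qquad f=\omega+\lambda\rho(\eps-\rho),\nonumber\\
&m(z)=-\int_z^\infty\exp\Big(\int_z^y\Psi'(\rho(y'))\,dy'\Big)f(y)\,dy,\qquad z\ge z_\eps. \label{mdef}
\end{align}
For $j=1,n$ let $\mu_j$ be the point where $N=j-\frac12$. Our map sends $(c,\xi,s,m^\circ,D^\circ)$ to $(c^+,\xi^+,s^+,m,D)$, where
\begin{align}
c^+=\frac{\Psi(\rho(z_\eps))+m(z_\eps)}{D(z_\eps)},\qquad\xi^+=\mu_n-\mu_1-s, \label{update}
\end{align}
and $s^+$ is the point of $[0,50\eta_i]$ nearest to $s+X_i-\xi$. In the next two sections we show that this map is well defined and takes $\cK$ into itself.

\section{The Leading Edge}\label{sec:edge}

\head{Growth of $P$.} Consider the largest interval $(-\infty,z_0]$, with $z_0\le z_\eps$, on which $P'\ge\chi/4$ and $P\le\eps^{-3/4}$. By (K1) and (K4),
\[
\kappa*\omega^\circ=cG'*D^\circ-g*\omega^\circ\ge-C\theta c\chi,\qquad|\tilde\kappa*\omega^\circ|\le C\eps^4\sqrt{\chi'} .
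\]
So on this interval $\rho+\kappa*\omega^\circ\ge\rho/2$, and the positive part in (\ref{input}) has no effect for $z\ge-1$. Integrating (\ref{input}) gives
\begin{align}
E:=Q-P=\kappa*D^\circ\pm\eps^2\sqrt{\chi'},\qquad|\kappa*D^\circ|\le C\theta\chi',\qquad|E|\le C\theta. \label{E}
\end{align}

Suppose first that $z\le-k^{-1/4}$. Since $P\le e^z$, we have $\lambda Q\le(1+C\theta)e^z+2\eps^2e^{z/2}<1$. Now $N+u\le\sum_{j\ge1}\PP(S_1\le Q)^j$, and Chernoff's bound gives $\PP(S_1\le Q)\le(\lambda Qe^{1-\lambda Q})^k$. It follows that
\begin{align}
N+u\le k^{-20}e^{2z},\qquad P,\ P',\ D=e^z\big(1+O(k^{-20})\big),\qquad z\le-k^{-1/4}. \label{tail}
\end{align}

For larger $z$ we have $P\ge0.9$. By (\ref{balance}) and (\ref{E}), $D\ge w-C\theta$. Integrating by parts and using the bound on the variation of $w$, we get $|\int w\,dE|\le C\theta(1+P)$. Hence, by (\ref{average}),
\[
P'^2=2\int_{-\infty}^zD\,dP\ge(2\bar w-C\theta)P-\tfrac14-C\theta\ge0.7P .
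\]
This differential inequality and (\ref{tail}) imply
\begin{align}
P'\ge\chi/3,\qquad\text{and}\qquad P\ge\chi^2/6\quad\text{for }z\ge0. \label{growth}
\end{align}
Thus (\ref{E}) and (\ref{growth}) hold until either $z=z_\eps$ or $P=\eps^{-3/4}$. As $P\le e^z$, they hold at least up to $z=\frac34\log(1/\eps)$, which covers everything used in this section.

\head{Location of the spikes.} Let $j_*$ be the first index with $x_{j_*}>z_3+1$. Let $\cG$ be the event that $|S_j-j|\le k^{-2/5}$ and $cT_j\le\eps$ for all $j\le j_*$. Chernoff's bound gives $\PP(\cG)\ge1-k^{-50}$. By (\ref{spikes}), (\ref{E}), (\ref{growth}) and induction on $j\le j_*$, on $\cG$ the points $a_j,b_j$ lie in a bounded interval, and
\[
P(b_j)-P(a_j)=O(\eps),\qquad\ell_j\le C\theta,\qquad P(b_j)=j+O(k^{-2/5}).
\]
Put $L_j=\EE[\ell_j;\cG]$ and $t_j=\EE[P(b_j)-j;\cG]$.

Multiplying $P''=P-N$ by $P'$ and integrating, we find
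\[
P'^2=\Phi(P),\qquad\Phi(y)=y^2-2\sum_j\EE\,(y-P(b_j))_+ .
\]
Let $\frac12\le y\le j_*-\frac12$. The number of nonzero terms inside the expectation is at most $\#\{j:S_j\le j_*\}$, which has second moment $O(1)$. So the complement of $\cG$ contributes $O(k^{-20})$. On $\cG$ we have $(y-j)_+-(y-P(b_j))_+=(P(b_j)-j)\mathbf 1_{y>j}$, except when $y$ lies between $j$ and $P(b_j)$. Therefore $\Phi-\Phi_0=O(k^{-2/5})$, and
\[
\int_{1/2}^{j_*-1/2}\Big|\Phi(y)-\Phi_0(y)-2\sum_{j<y}t_j\Big|\,dy=O(k^{-4/5}).
\]
The inverse function of $P$ has derivative $\Phi^{-1/2}$, and by (\ref{tail}) its value at $\frac12$ is $\log\frac12+O(k^{-20})$. Expanding $\Phi^{-1/2}$ to first order, we obtain $P=P_0+O(k^{-2/5})$ on $(-\infty,z_3]$, and
\begin{align}
P(z)&=1+z+O(k^{-4/5})&&\text{for }z=O(\theta),\label{P1}\\
P(z)&=n+\sqrt n\Big(z-X+\sum_{j<n}\gamma_jt_j\Big)+O(k^{-4/5})&&\text{for }z-X=O(\theta).\label{Pn}
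\end{align}
In particular, on $\cG$ the $j$th spike lies inside $I_j$ whenever $x_j<z_3$, and there are no other spikes before $z_3$. Consequently
\begin{align}
&u\le k^{-20},\quad N=\lfloor P_0\rfloor+O(k^{-20})&&\text{on $(-\infty,z_3]$ outside the windows},\label{gaps}\\
&N(z)=j-1+\PP(\cG,\,b_j\le z)+O(k^{-20})&&\text{on the window $I_j$}.\label{Nwindow}
\end{align}
It follows that $D$ satisfies (K2).

\head{The effect of the bumps.} Let $j\ne1,n$ and $x_j<z_2$. By (\ref{unique}), translating $I_j$ by a point of the support of $g$ takes it away from all the windows. Also $G(x)=\frac\theta2(X-|x|)_++O(\theta^2)$. So (K1), (K2) and (\ref{E}) give
\begin{align}
E=\theta\alpha_j+O(k^{-3/4})\quad\text{on }I_j,\qquad\ell_j=O(k^{-3/4})\quad\text{on }\cG. \label{others}
\end{align}
Now let $|z-\hat x_1|\le K\eta_i$. For $l>i$ we have $z+X_l+\eps^2\le\hat x_n-K\eta_i$, since $B\ge K$. Thus by (K3) these bumps see the value $D^\circ=1\pm B^{-r}$ in $I_n$. The bumps with $l\le i$ see a value $1\pm3$. The same argument applies near $\hat x_n$, where the bumps with $l>i$ see $D^\circ=0\pm B^{-r}$ in $I_1$. Hence
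\begin{align}
E(z)=\theta\alpha_j\pm4\eta_i\qquad\text{for }|z-\hat x_j|\le K\eta_i,\quad j=1,n. \label{E1n}
\end{align}

Let $\cG'$ be the part of $\cG$ on which $|S_1-1|\le\eta_1$ and $|S_n-n|\le\eta_1$. Chernoff's bound and the choice of $B$ give $\PP(\cG')\ge1-B^{-3r}$. By (\ref{P1}) and (\ref{E1n}), $Q(z)=1+z-\hat x_1\pm5\eta_i$ for $|z-\hat x_1|\le K\eta_i$. As $Q$ is nondecreasing, we conclude that
\begin{align}
a_1,\ b_1=\hat x_1\pm7\eta_i\qquad\text{on }\cG'. \label{first}
\end{align}
By (\ref{E1n}), $\ell_1\le9\eta_i$ on $\cG'$, and so $L_1\le10\eta_i$.

Since $P(b_j)=S_j+\ell_1+\cdots+\ell_j-E(b_j)$, we now have
\[
t_1=L_1-\theta\alpha_1\pm5\eta_i,\qquad t_j=L_1-\theta\alpha_j+O(k^{-3/4}),\quad1<j<n .
\]
Inserting this in (\ref{Pn}), and using (\ref{E1n}) and the definition of $\hat x_n$, gives
\[
\frac{Q(z)-n}{\sqrt n}=z-\hat x_n+\Gamma L_1\pm15\eta_i\qquad\text{for }|z-\hat x_n|\le K\eta_i .
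\]
On $\cG'$ we have $|Q(a_n)-n|\le11\eta_i$, by (\ref{spikes}) and (\ref{others}). Therefore
\begin{align}
a_n,\ b_n=\hat x_n-\Gamma L_1\pm16\eta_i\qquad\text{on }\cG'. \label{nth}
\end{align}
As before, $L_n\le10\eta_i$. Equation (\ref{nth}) is the amplification on which the example rests: the loss $L_1$ is multiplied by $\Gamma$, while the errors are not.

Condition (K3) for $D$ follows from (\ref{Nwindow}), (\ref{first}) and (\ref{nth}). Since $R>0$ for $z\ge-1$, $N$ is strictly increasing there. So $\mu_1$ and $\mu_n$ are well defined, and they lie in the intervals given by (\ref{first}) and (\ref{nth}). Thus
\begin{align}
\xi^+=\hat X-\Gamma L_1-s\pm23\eta_i, \label{xi}
\end{align}
and $|\xi^+-\hat X|\le K\eta_i$. Finally, by (\ref{others}),
\begin{align}
\int_{-\infty}^{z_2}u\,dQ=L_1+L_n+O(k^{-3/4})\le C\theta. \label{loss0}
\end{align}

\section{The Wake}\label{sec:wake}

We now prove (K1) and (K4) for $D$. For (K4) it is enough to show $|\omega|\le\Omega$.

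\head{The region $z\le z_2$.} Here $\rho=O(c)$ and $\rho\le ce^z$. Hence $|\omega|\le\Omega_0/2$ outside the windows, by (\ref{tail}) and (\ref{gaps}), and $|\omega|\le1$ on $I_1\cup I_n$. On any other window with $x_j<z_2$, (\ref{unique}) and (K4) give
\[
R\le O(c)+|g*\omega^\circ|\le C\theta\,\Omega_0(x_j).
\]
The last equation of (\ref{site}), started at the left end of the window, then yields
\begin{align}
u(z)\le k^{-20}+C\,\Omega_0(x_j)\sup_{y\in I_j,\,y\le z}\theta p(y),\qquad z\in I_j. \label{window}
\end{align}
As $p\le2k$, this shows that $|\omega|\le k\Omega_0/2$ on these windows. So $|\omega|\le\Omega$ for $z\le z_1$.

\head{A continuity argument.} Let $[z_1,\bar z)$ be the largest interval on which $|\omega|\le\Omega_0$ and, as long as $z\le z_\eps$, $|D|\le2$. We shall improve both inequalities on this interval, which proves that $\bar z=\infty$. All estimates are for $z<\bar z$ until then.

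For $z\le z_\eps$ we have $P'\le2\chi$ and $P\le2\chi^2<\eps^{-3/4}$. So (\ref{E}) and (\ref{growth}) hold, and $\rho\le5\eps^{5/4}$. If $\bar z>z_\eps$, then $\rho(z_\eps)\ge\eps^{5/4}/3$. Equation (\ref{outer}) gives $\rho'\ge\eps^{3/2}/3$ while $\rho\le\eps/2$, and $\rho'<0$ at $\rho=1.02\eps$. Hence its solution exists on $[z_\eps,\infty)$, and
\begin{align}
\rho(z_\eps)\le\rho\le1.02\eps\quad(z\ge z_\eps),\qquad\rho\ge\eps/2\quad(z\ge z_\eps+2\eps^{-1/2}). \label{rho}
\end{align}
For $z\ge z_\eps$ the convolution in (\ref{input}) is at most $\eps^2$ in absolute value, so again $R\ge\rho/3$ and the positive part has no effect. In both regions $|\rho'|\le4\eps^{3/2}$.

We next bound $p(z)$ for $z\ge z_1$, using (\ref{pformula}) and (\ref{Hbounds}). We have $q(z)\ge z_1^2/7$ and $q(X+1)\le C$. By (\ref{loss0}), the part $y\le X+1$ of the integral is at most $C\theta k/z_1^2$. For $y\ge X+1$ we have $u\le\rho+\Omega\le2k^{-9}$, while $\int|H'|\le k^3$. Thus
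\begin{align}
\theta p\le C\Big(\theta+\frac{B^r}{z_1}+\frac{B^{2r}}{z_1^2}\Big)\le\delta,\qquad z\ge z_1. \label{gain}
\end{align}
Here $\delta$ is a small absolute constant, and $z_1$ is chosen so that the last inequality holds for large $k$. For small enough $\delta$, (\ref{window}) now gives $|\omega|\le\Omega_0/2$ on $[z_1,z_2]$.

\head{The region $z\ge z_2$.} Put $\Delta=p-\lambda(1-\rho)$. From $cu'=-u+pR$ and $\lambda(1-\eps)=1$ we get
\begin{align}
cf'+f=c\rho'(1+\lambda\eps-2\lambda\rho)-\rho\Delta-p\,(\kappa+\tilde\kappa)*\omega^\circ. \label{feq}
\end{align}
By (\ref{pformula}),
\[
\frac{\Delta(z)}\lambda=(1-\rho(z))\big(H(q(z))-1\big)-\int_{-\infty}^zH'(q(z)-q(y))\,[u(y)-\rho(z)]\,dq(y).
\]
Since $q'\ge P'/3\ge k$ for $z\ge9k$, we have $e^{-4(q(z)-q(y))/k}\le C_ke^{-4(z-y)}$ for $0\le y\le z$. Also $|u(y)-\rho(z)|\le|\omega(y)|+\int_y^z|\rho'|$. The last bound in (\ref{Hbounds}) therefore gives
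\begin{align}
|\Delta(z)|\le C_k\Big[e^{-z}+\sup_{0\le y\le z}e^{-2(z-y)}\big(|\omega(y)|+|\rho'(y)|\big)\Big]\le C_k\big(e^{-z}+\eps^{3/2}\big). \label{Delta}
\end{align}
By (K4), $|(\kappa+\tilde\kappa)*\omega^\circ|\le C\theta\Omega_0$ for $z\ge z_2$. So the right side of (\ref{feq}) is bounded in absolute value by
\[
C\eps^3+C_k\eps\big(e^{-z}+\eps^{3/2}\big)+C\delta\,\Omega_0\le\Omega_0/2000,
\]
if $\delta$ is small enough. By (\ref{gaps}), $|f(z_2)|\le\Omega_0(z_2)/1000$. As $c\Omega_0'+\Omega_0\ge\Omega_0/2$, comparison yields
\begin{align}
|f|\le\Omega_0/1000,\qquad|\omega|\le\Omega_0/1000+\eps^2/3\le\Omega_0/2,\qquad z\ge z_2. \label{fbound}
\end{align}

For $z\le z_\eps$ we have $Q\le3\chi^2$, and so $\int_{z_2}^zu\,dQ\le\int_{z_2}^z(\rho+\Omega_0)\,dQ\le C(\eps^{3/4}+k^{-10})$. Together with (\ref{balance}), (\ref{E}) and (\ref{loss0}), this gives $D=w\pm C\theta$. Both inequalities have been improved, and $\bar z=\infty$.

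We have proved (K4). The first part of (K1) follows from $D=w\pm C\theta$ and (\ref{tail}). The second part follows from $D'\le P'\le2\chi$ for $z\le z_\eps$, and from (K4) for $z\ge z_\eps$. We have also shown that
\begin{align}
\cL:=\int_{-\infty}^{z_\eps}u\,dQ=L_1+L_n+O(k^{-3/4}). \label{loss}
\end{align}

\head{The new values of $m$ and $c$.} We have $\Psi'(\rho)=-\rho\sqrt{3\lambda/(\eps+2\rho)}$. This is negative, and is at most $-\sqrt\eps/2$ when $\rho\ge\eps/2$. For $z\ge z_\eps$, (\ref{fbound}) gives $|f|\le\eps^2/500$. Hence, by (\ref{rho}), the integral (\ref{mdef}) converges and
\[
|m|\le4\eps^{-1/2}\eps^2/500\le\eps^{3/2}/100 .
\]
The vectors $e^{qA}\mathbf e-k^{-1}(1,\ldots,1)$ and $Ae^{qA}\mathbf e$ are bounded by $C_ke^{-8q/k}$, and $u\le C_k(e^{-z}+\eps)$. So (\ref{duhamel}), estimated as in (\ref{Delta}), shows that each component of $\tilde V(z_\eps)$ is $1/k+o(1)$. Therefore
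\begin{align}
w(z_\eps)=\bar w+o(1),\qquad D(z_\eps)=\tfrac12\pm C\theta. \label{wend}
\end{align}
As $\Psi(\rho(z_\eps))=(3^{-1/2}+o(1))\eps^{3/2}$, we obtain $\eps^{3/2}\le c^+\le2\eps^{3/2}$. The map thus takes $\cK$ into itself.

\section{Existence and Speeds of the Fronts}\label{sec:fronts}

\head{A fixed point.} The map is continuous. Indeed, the contraction near $-\infty$ and the differential equations depend continuously on the data, the integral (\ref{mdef}) converges locally uniformly in $z$ and uniformly on $\cK$, and $N$ is strictly increasing at $\mu_1$ and $\mu_n$. Moreover $D'=(\rho-u)/c$ and $m$ have Lipschitz constants which are uniform on $\cK$, so the image is relatively compact. By the Schauder--Tychonoff theorem, a continuous map of a nonempty closed convex subset of a Fr\'echet space into a compact part of itself has a fixed point. We consider such a point from now on.

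Since $m'=f-\Psi'(\rho)m$, equation (\ref{outer}) gives, for $z>z_\eps$,
\[
\rho''=\Psi'(\Psi+m)+f-\Psi'm=\omega .
\]
For $z<z_\eps$ the same equation follows from $P''=D$. The condition $c^+=c$ says that the one-sided derivatives of $\rho$ at $z_\eps$ agree. So $\rho$ is a bounded solution of $\rho-\rho''=u$ on $\R$, and $\rho=J_0*u$. By (\ref{conv}),
\begin{align}
R=\big((1-\theta)\rho+g*u+\tilde g*u\big)_+ . \label{Rfixed}
\end{align}
If $\xi=X_i$, this is $R=J*u$, as required.

\head{The bump is in the right place.} The condition $s^+=s$ leaves two alternatives to $\xi=X_i$:
\[
\text{(a)}\quad s=50\eta_i\text{ and }\xi<X_i,\qquad\qquad\text{(b)}\quad s=0\text{ and }\xi>X_i .
\]
To exclude them, note that $L_j=\int_{I_j}u\,dQ+O(k^{-20})$ and $u\,dQ=R\,dN$. By (\ref{Rfixed}), (\ref{gaps}) and the symmetry of $g$, we obtain for both $j=1$ and $j=n$
\begin{align}
L_j=\int_{I_1}\Big(\int_{I_n}g(y-z)u(y)\,dy\Big)dN(z)+O(k^{-20}). \label{overlap}
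\end{align}
In particular $L_n=L_1+O(k^{-20})$.

Suppose that (a) holds. Let $A_1$ and $A_n$ be the intervals in (\ref{first}) and (\ref{nth}). They have lengths $14\eta_i$ and $32\eta_i$, and they contain $\mu_1$ and $\mu_n$. Since $\xi=\mu_n-\mu_1-50\eta_i$, the $i$th bump connects no point of $A_1$ to $A_n$. By (\ref{positions}), neither do the bumps with $l>i$. We have $u\le B^{-3r}$ on $I_n\setminus A_n$, and $N$ increases by at most $2B^{-3r}$ on $I_1\setminus A_1$. So (\ref{overlap}) gives
\[
L_1\le2\sum_{l<i}\eta_l+3\theta B^{-3r}+O(k^{-20})\le4\eta_i/B\le\eta_i/\Gamma .
\]
By (\ref{xi}), $\xi\ge\hat X-74\eta_i>X_i$, a contradiction.

Suppose that (b) holds, so that $\xi=\mu_n-\mu_1$. Let $y>0$ be the first value at which one of the two increments $N(\mu_j+y)-N(\mu_j)$, $j\in\{1,n\}$, reaches $\frac14$. Let $j$ now denote the other index, whose increment is at most $\frac14$. Since $0\le N'\le1/c$, we have $|\psi*N-N|\le\eps^{1/2}$. Keeping only the $i$th bump in (\ref{Rfixed}), we get
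\[
Q(\mu_j+y)-Q(\mu_j)\ge\eta_i/4-o(1).
\]
By (\ref{Nwindow}), each of the events $\cG\cap\{b_j\le\mu_j\}$ and $\cG\cap\{b_j>\mu_j+y\}$ has probability at least $\frac14-O(k^{-20})$. Hence $\EE[|Q(b_j)-j|;\cG]\ge\eta_i/17$. On the other hand, (\ref{spikes}) and (\ref{others}) give
\[
\EE[|Q(b_j)-j|;\cG]\le\sqrt{n/k}+L_1+L_n+O(k^{-3/4}).
\]
As $\sqrt{n/k}\le\eta_i\sqrt n/B$, it follows that $L_1\ge\eta_i/40$. By (\ref{xi}) and $\Gamma>6000$, we then have $\xi\le\hat X-127\eta_i<X_i$, again a contradiction.

Thus $\xi=X_i$, and $V$ solves (\ref{site}) with $R=J*u$. Equation (\ref{xi}) now gives $27\eta_i\le\Gamma L_1\le123\eta_i$. By (\ref{loss}),
\begin{align}
50\,\eta_i\le\Gamma\cL\le250\,\eta_i . \label{lossbounds}
\end{align}

\head{Convergence to the sustaining state.} Write $\|h\|_*=\limsup_{z\to\infty}|h(z)|$, and let $F=\|f\|_*$, which is finite. By (\ref{mdef}), $\|m\|_*\le2\eps^{-1/2}F$. Equation (\ref{outer}) has the form $\rho'=-a(z)(\rho-\eps)+m$, with $\sqrt\eps/2\le a\le2\sqrt\eps$. Using also (\ref{Delta}), we obtain in turn
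\[
\|\rho-\eps\|_*\le\frac{4F}\eps,\qquad\|\rho'\|_*\le\frac{CF}{\sqrt\eps},\qquad\|\omega\|_*\le CF,\qquad\|\Delta\|_*\le\frac{C_kF}{\sqrt\eps}.
\]
For $z\ge z_\eps$ we have $p=1+o(1)$, by (\ref{Delta}). Since $\omega^\circ=\omega$, (\ref{feq}) gives
\[
F\le\big(C\eps+C_k\sqrt\eps+C\theta\big)F,
\]
and so $F=0$. Therefore $\rho$, $u$ and $R$ tend to $\eps$. The equations (\ref{site}) then give $V_j\to1/(\lambda k)$, successively for $j=0,\ldots,k-1$. Thus $V$ is a front.

\head{The speed.} Put
\[
\sigma=1+\int\kappa=\frac12\int x^2J(x)\,dx+o(1).
\]
This is the same for all $i$, and it has a limit as $\eps\to0$ which does not depend on $\psi$ or $J$. Near $z_\eps$ we have $|D'|\le2\sqrt\eps$. So (\ref{E}) gives $(Q-N)(z_\eps)=\sigma D(z_\eps)+o(1)$, and by (\ref{balance}) and (\ref{wend}),
\begin{align}
\sigma D(z_\eps)=\bar w+\cL+o(1). \label{flux}
\end{align}

Let $\phi_\eps(y)=\eps^{-1}\rho(z_\eps+\eps^{-1/2}y)$ for $y\ge0$. These functions are uniformly bounded, together with their first two derivatives. Take any sequence of our fronts with $\eps\to0$. Along a subsequence, $\phi_\eps$ converges in $C^1$ on bounded intervals to some $\phi$. Divide (\ref{feq}) by $\eps^2$ and rescale. The term $cf'$ tends to zero as a distribution, the first two terms on the right tend to zero uniformly, and $p\to1$. Hence, with $\sigma$ denoting also its limit,
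\[
\sigma\phi''+\phi(1-\phi)=0,\qquad\phi(0)=0 .
\]
By (\ref{rho}), $\phi\ge0$, and $\frac12\le\phi\le1.02$ for $y\ge2$. The only solutions which stay in this range are those which tend to the saddle $\phi=1$. Conservation of $\frac12\sigma\phi'^2+\frac12\phi^2-\frac13\phi^3$ then gives $\phi'(0)=(3\sigma)^{-1/2}$. Therefore
\[
cD(z_\eps)=\rho'(z_\eps)=(1+o(1))(3\sigma)^{-1/2}\eps^{3/2}.
\]
Combining this with (\ref{flux}) and (\ref{lossbounds}) proves (\ref{speed}), with $\cL_i=\cL$.

Finally, $\cL_{i+1}-\cL_i\ge40\eta_{i+1}/\Gamma\ge40k^{-1/2}$ and $\bar w+\cL_i<1$. So for small $\eps$ we have $c_i\ge(1+k^{-1/2})c_{i+1}$. This completes the proof of the theorem.

\section{Conclusions}

We have shown that, for large $k$ and $\lambda$ near $1$, the kernel and the two end states need not determine the speed of a front. For suitable kernels there are as many speeds as we please. These kernels are even and nonnegative, they can be smooth and of finite range, and they contain an open set of even probability densities in a weighted $L^1$ norm. A uniqueness theorem for the model must therefore restrict $k$, $\lambda$ or the shape of $J$.

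The example leaves room for such theorems. Our kernels are not decreasing in $|x|$, and the values of $k$ given by the proof are very large. We have no result for $k=2$, or for the step kernel used in the simulations of \cite{CL}. We have also not determined which of the fronts are stable, so it remains possible that front-like initial conditions always select the same speed.

By (\ref{speed}), the relative differences between our speeds are of order $k^{-1/2}$ for fixed $r$. They do not vanish as $\lambda\to1$, but they are small. It would be interesting to know whether one kernel can have two fronts whose speeds differ by an arbitrarily large factor.

\begin{thebibliography}{99}

\bibitem{ADW} D. Avitabile, J. L. Davis and K. C. A. Wedgwood, Bump attractors and waves in networks of leaky integrate-and-fire neurons, arXiv:2009.07960.

\bibitem{BFRW} P. W. Bates, P. C. Fife, X. Ren and X. Wang, Traveling waves in a convolution model for phase transitions, \emph{Arch. Rational Mech. Anal.} {\bf 138} (1997), 105--136.

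\bibitem{Bonnet} A. Bonnet, Non-uniqueness for flame propagation when the Lewis number is less than 1, \emph{European J. Appl. Math.} {\bf 6} (1995), 287--306.

\bibitem{CDLP} L. Chariker, A. De Masi, J. L. Lebowitz and E. Presutti, Scaling limit of a generalized contact process, arXiv:2205.06423.

\bibitem{CL} L. Chariker and J. L. Lebowitz, Time evolution of a mean-field generalized contact process, \emph{J. Stat. Mech.} (2022), 023502; arXiv:2108.00264.

\bibitem{DL} Y. Du and Z. Lin, Spreading-vanishing dichotomy in the diffusive logistic model with a free boundary, \emph{SIAM J. Math. Anal.} {\bf 42} (2010), 377--405.

\bibitem{EM} G. B. Ermentrout and J. B. McLeod, Existence and uniqueness of travelling waves for a neural network, \emph{Proc. Roy. Soc. Edinburgh Sect. A} {\bf 123} (1993), 461--478.

\bibitem{GE} D. Golomb and G. B. Ermentrout, Bistability in pulse propagation in networks of excitatory and inhibitory populations, \emph{Phys. Rev. Lett.} {\bf 86} (2001), 4179--4182.

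\bibitem{LT} C. R. Laing and W. C. Troy, PDE methods for nonlocal models, \emph{SIAM J. Appl. Dyn. Syst.} {\bf 2} (2003), 487--516.

\bibitem{OCRE} R. O\c{s}an, R. Curtu, J. Rubin and B. Ermentrout, Multiple-spike waves in a one-dimensional integrate-and-fire neural network, \emph{J. Math. Biol.} {\bf 48} (2004), 243--274.

\bibitem{ORE} R. O\c{s}an, J. Rubin and B. Ermentrout, Regular traveling waves in a one-dimensional network of theta neurons, \emph{SIAM J. Appl. Math.} {\bf 62} (2002), 1197--1221.

\end{thebibliography}

\end{document}
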